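# Mode Collapse Across Scales in Wavelet Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet score-based generative models (WSGMs) synthesize an image from coarse to fine scales. On Gaussian multiscale processes, they reach a fixed error per pixel with a number of time steps that does not depend on the image width $L$. We ask whether such a cascade also preserves the classes of a dataset, when renormalization makes these classes look alike at coarse scales. We show that it does not, even with exact scores. For a mixture of clean and noisy images with spectral exponent $\eta$, the sampler reads its own discretization error as evidence of noise, and stops generating clean images. The transition occurs at $L^{\eta/(1+\eta)}$ steps per scale. Below this order, the output is close in total variation to that of a model trained on noisy images only. Above it, a suitable schedule recovers both classes with their correct weights. We also determine the best allocation of steps across scales. It restores a linear complexity if and only if $\eta<2$.

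## 1 Introduction

Score-based generative models transform white noise into data by discretizing a time-reversed diffusion (Ho et al., 2020; Song et al., 2021). Their cost is proportional to the number of time steps. Guth, Coste, De Bortoli and Mallat (2022) reduce this cost by generating normalized wavelet coefficients one scale at a time, conditionally on coarser scales. For Gaussian processes with a power-law spectrum, they prove that one schedule, used at all scales and all image sizes, yields a small Kullback–Leibler (KL) error per pixel. Their experiments suggest that this extends to non-Gaussian processes.

Their argument evaluates each scale on true coarse images, whereas the sampler receives coarse images that it has generated itself. The difference matters when a dataset contains several classes, because the conditional score then infers the class from the coarse image. Renormalization erases many differences between classes, which physicists call *irrelevant* perturbations (Wegner, 1972). Sensor noise is an example. A cascade runs the renormalization backwards, so it must amplify a faint coarse-scale difference into a visible one. It may amplify its discretization errors in the same way.

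We therefore ask how many steps a WSGM needs at each scale in order to keep all classes. We answer this question, up to constant factors, for a mixture of two Gaussian multiscale processes. The answer has a simple form: *a schedule shared by all scales needs as many steps as the width, in pixels, of the smallest thumbnail on which the two classes can be told apart.*

Section 2 introduces the model and shows that its KL error per pixel gives no sign of a difficulty. Section 3 establishes the transition between collapse and recovery. Section 4 derives the optimal complexity and treats other integrators. The contributions are:

- A collapse theorem for WSGM with exact scores. Too few steps at a single scale are enough to remove a class. With a fixed schedule, a class of exponentially small weight takes over the output.
- A matching recovery theorem. With enough steps, WSGM is close in total variation to a sampler that draws the class label first.
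- The minimal cost of preserving the class weights on images with $d$ pixels. It is of order $d$ if $\eta<2$, $d\log d$ if $\eta=2$, and $d^{3\eta/(2+2\eta)}$ if $\eta>2$.

## 2 Sampling and Discretization of Multiscale Mixtures

### 2.1 Wavelet Score-Based Generative Models

**Normalized wavelet coefficients.** Let $x_0\sim p$ be a periodic image of width $L=2^J$, with $d=L^2$ pixels. Let $G,\bar G$ be the low-pass and high-pass operators of a separable orthogonal Daubechies transform. For $1\le j\le J$, set
$$x_j=\gamma_j^{-1}Gx_{j-1},\qquad \bar x_j=\gamma_j^{-1}\bar Gx_{j-1}.$$
The vector $\bar x_j$ has dimension $m_j=3\cdot4^{-j}L^2$, and $\gamma_j$ is chosen so that $\mathbb E_p|\bar x_j|^2=m_j$. We regard the scalar $x_J$ as the coefficient of an extra scale $J+1$, with $m_{J+1}=1$ and no conditioning.

**Time discretization.** Let $s(t,\cdot)$ be the score of $e^{-t}\bar x_j+(1-e^{-2t})^{1/2}z$ given $x_j$, where $z$ is standard Gaussian. A schedule is a sequence $0=t_0<\dots<t_N=T$, with steps $\delta_k=t_k-t_{k-1}$. Conditionally on the image $\tilde x_j$ generated so far, WSGM draws independent standard Gaussian vectors $y_N,z_N,\dots,z_1$ and computes
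$$y_{k-1}=y_k+\delta_k\{y_k+2s(t_k,y_k)\}+\sqrt{2\delta_k}\,z_k. \tag{1}$$
It then sets $\tilde x_{j-1}=\gamma_j(G^\top\tilde x_j+\bar G^\top y_0)$. We write $\tilde p$ for the law of $\tilde x_0$. All scores in this paper are exact.

The schedule may depend on the scale, and $N_j$ denotes its number of steps. A schedule is *admissible* if $\sum_k\delta_k^2+e^{-2T}\le\kappa$, where $\kappa$ is a small constant. For uniform steps, this reads $\delta T+e^{-2T}\le\kappa$.

### 2.2 Mixtures of Multiscale Processes

**Two classes.** Let $\eta>0$ and $\xi=2\pi/L$. Let $P$ be a function on $[-\pi,\pi]^2$ which is a nonincreasing function of each of $|\omega_1|$ and $|\omega_2|$, with
$$c_0^{-1}\le P(\omega)\,(\xi^\eta+|\omega|^\eta)\le c_0 .$$
The wavelet is assumed to have at least $\eta$ vanishing moments. No regularity is required, so the Haar wavelet is allowed when $\eta\le1$.

Fix $\theta>0$ and $0<\rho\le\eta$. Let $p^0$ and $p^1$ be the centered stationary Gaussian laws with power spectra $P$ and $P+\theta P^{1-\rho/\eta}$. The data distribution is
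$$p=(1-w)\,p^0+w\,p^1,\qquad 0<w<1 .$$
Our main case is $\rho=\eta$. Class 1 is then class 0 plus a white noise of variance $\theta$.

The constants $c,C,\kappa$, and those implicit in $\asymp$, depend only on $\eta,\rho,\theta,c_0$ and the wavelet. Other constants may depend on these parameters without mention, but never on $L$ or on the schedules.

We measure class weights with the likelihood ratio test $\mathcal C=\{x:p^1(x)>p^0(x)\}$, which thresholds a weighted average of the periodogram. The ratio of the two spectra exceeds $1+c$ on a fixed fraction of the frequencies, so $p^0(\mathcal C)\to0$ and $p^1(\mathcal C)\to1$ as $L\to\infty$. We write $\tilde p^{\,i}$ for the output law of the same sampler, with the same $\gamma_j$, when it uses the scores of $p^i$.

**Error per pixel.** The guarantee known for a single Gaussian process extends to the mixture.

**Proposition 1.** *With uniform steps $\delta\le1$ and a horizon $T\ge1$ at all scales, $\mathrm{KL}(p\|\tilde p)/d\le C(\delta T+e^{-2T})$.*

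The proof is in Appendix D. An error $\varepsilon$ per pixel still allows a class to be generated with probability $e^{-c\varepsilon d}$, so this bound does not answer our question.

## 3 Mode Collapse and Recovery

### 3.1 Discretization Bias and Class Selection

**Signal and bias at each scale.** At scale $j$, the normalized conditional covariances of the two classes differ by an amount of order $2^{-\rho j}$. Thus $\rho$ is the correction-to-scaling exponent of the perturbation. The evidence that this scale carries about the class is of order
$$\sigma_j=L^2\,4^{-(1+\rho)j}.$$
The classes become distinguishable when $\sigma_j\approx1$. At that scale, the image has width
$$L_*=L^{\rho/(1+\rho)} .$$
We quantify the error of the schedule used at scale $j$ by
$$\beta_j=e^{-2T}+\sum_k\delta_k^2e^{-2t_k},\qquad B_j=\beta_j\,2^{\rho j}\sigma_j .$$
For an admissible schedule, $\sum_k\delta_ke^{-t_k}\ge2^{-1/2}$. The Cauchy–Schwarz inequality then gives $\beta_j\ge1/(2N_j)$, however the steps are placed.

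**Theorem 2 (collapse).** *Let $\rho=\eta$ and $\alpha>0$. There exists $K=K(\alpha)$ with the following property. Suppose that all schedules are admissible, and that at one scale $j_0\le J$,*
$$B_{j_0}\ge K\big(\sigma_{j_0}+\log(2/w)\big). \tag{2}$$
*Then $\tilde p(\mathcal C)\ge1-\alpha$ and $\|\tilde p-\tilde p^{\,1}\|_{\rm TV}\le\alpha+C\sqrt{\sigma_{j_0}}$.*

The proof, given in Appendix E, follows the posterior log-odds of the two classes along the sampler. Discretization shifts them by an amount of order $B_j$ at scale $j$. On an individual eigenvector of the conditional covariance, this shift can have either sign. The normalization by $\gamma_j$, together with a bound on wavelet aliasing, forces the total shift to be positive. Once it exceeds the true evidence, the sampler commits to class 1. Finer scales then confirm this choice, however accurately they are discretized.

Consider one admissible schedule, used for all scales and all sizes $L$. Choose a fixed $j_0$ with $\beta_{j_0}2^{\eta j_0}\ge2K$. For large $L$, condition (2) holds whenever $w\ge e^{-ad}$, where $a>0$ depends on $\alpha$ and on the schedule. The data can therefore be within $e^{-ad}$ of the clean Gaussian process in total variation, while most samples are noisy. Since $\beta_j\ge e^{-2T}$, taking more steps does not prevent this if $T$ stays fixed.

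**Related work.** Wavelet conditional factorizations were developed by Marchand et al. (2022) and Guth et al. (2022). Under conditional strong log-concavity, Guth et al. (2023) obtain total variation guarantees with $\tilde O(\sqrt d)$ Metropolis-adjusted steps per scale. Compounding errors in learned cascades were observed by Ho et al. (2022), who mitigate them by adding noise to the conditioning image.

The idea that a reverse diffusion commits to a class when the evidence becomes of order one comes from the theory of speciation (Biroli et al., 2024). Achilli et al. (2026) extend it to classes that differ only in covariance. They consider exact dynamics at a single scale, and $L_*$ is the counterpart in scale of their speciation time.

For discretized samplers, Li, Cai and Wei (2025) prove nearly dimension-free rates on mixtures whose components share an isotropic covariance. Dennehy et al. (2026) relate the accuracy of mixture weights to the score matching loss, and note that the schedule can alter these weights. To our knowledge, no earlier work gives a lower bound on the number of steps of a wavelet cascade, or a sharp threshold for its loss of a class.

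### 3.2 Discretization and Accuracy of Class Weights

The converse uses a slightly larger measure of error:
$$\beta'_j=e^{-T/2}+\sum_k\delta_k^2e^{-t_k/2}.$$
The schedule defined by
$$e^{-t_k/4}=1-(k/N)(1-N^{-1/2}) \tag{3}$$
has $T=2\log N$ and $\delta_k\le4e^{t_k/4}/N$. It thus satisfies $\beta'\le17/N$, and it is admissible when $N$ exceeds a constant.

**Theorem 3 (recovery).** *Let $0<\rho\le\eta$ and $\alpha>0$. There exists $K=K(\alpha,w)$ such that, if the schedules are admissible and*
$$1/\beta'_j\ \ge\ K\min(2^{\rho j},L_*)\quad\text{for all }j, \tag{4}$$
*then $\|\tilde p-(1-w)\tilde p^{\,0}-w\tilde p^{\,1}\|_{\rm TV}\le\alpha$. If moreover $L\ge K$, then $|\tilde p(\mathcal C)-w|\le\alpha$.*

The proof is in Appendix F. The laws $\tilde p^{\,i}$ retain the usual discretization error of a Gaussian WSGM. The theorem says that mixing the classes adds almost nothing to it. Together, the two theorems locate the transition.

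**Corollary 4.** *Let $\rho=\eta$, and use the same schedule with $N$ steps at all scales. For every $\alpha>0$ there exists $K=K(\alpha,w)$ such that:*

1. *if $N\le L^{\eta/(1+\eta)}/K$, every admissible schedule gives $\|\tilde p-\tilde p^{\,1}\|_{\rm TV}\le\alpha$ and $\tilde p(\mathcal C)\ge1-\alpha$;*
2. *if $N\ge KL^{\eta/(1+\eta)}$, the schedule (3) gives $\|\tilde p-(1-w)\tilde p^{\,0}-w\tilde p^{\,1}\|_{\rm TV}\le\alpha$.*

*Proof.* The hypothesis of the first claim forces $L$ to be large. Let $j_0\le J$ be the smallest scale with $\sigma_{j_0}\le1$ and $C\sqrt{\sigma_{j_0}}\le\alpha/2$. Then $\sigma_{j_0}$ is bounded below in terms of $\alpha$, and $2^{\eta j_0}\ge L_*$. Hence $B_{j_0}\ge K\sigma_{j_0}/2$, and Theorem 2 applies with $\alpha/2$ when $K$ is large. The second claim follows from Theorem 3. ∎

The threshold is $\sqrt L$ for $\eta=1$, the exponent that Guth et al. (2022) use for natural images. It is $L^{2/3}$ for the Gaussian free field.

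## 4 Complexity of WSGM and Other Integrators

### 4.1 Scale-Wise Allocation of Time Steps

Condition (4) asks for many steps only at coarse scales, where steps are cheap. Following Guth et al. (2022), we charge a unit cost per coefficient and per step.

**Corollary 5.** *Let $\rho=\eta$ and $0<\alpha<(1-w)/2$. For large $L$, consider all admissible schedules for which $|\tilde p(\mathcal C)-w|\le\alpha$. Up to factors depending on $\alpha$ and $w$, their minimal cost is*
$$\min\sum_jm_jN_j\ \asymp\ \begin{cases}d&\text{if }\eta<2,\\ d\log d&\text{if }\eta=2,\\ d^{\,3\eta/(2+2\eta)}&\text{if }\eta>2.\end{cases}$$
*It is attained with $N_j$ proportional to $\min(2^{\eta j},L_*)$.*

*Proof.* Since $w+\alpha<1-\alpha$, condition (2) must fail at every scale. When $\sigma_j\ge1$, that is when $2^j\le L^{1/(1+\eta)}$, this gives $N_j\ge c_{\alpha,w}2^{\eta j}$. Summing $L^22^{(\eta-2)j}$ over these scales gives the lower bound. Theorem 3 with the schedules (3) gives the upper bound. ∎

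A shared schedule costs at least of order $dL_*$, which is larger by a power of $d$ for every $\eta>0$.

### 4.2 DDPM Samplers

The collapse is not specific to (1). Consider the denoising diffusion (DDPM) update
$$y_{k-1}=e^{\delta_k}y_k+2\sinh(\delta_k)\,s(t_k,y_k)+\tau_kz_k, \tag{5}$$
with one of the two variances
$$\tau_{k,+}^2=e^{2\delta_k}-1,\qquad \tau_{k,-}^2=(1-e^{-2\delta_k})\frac{1-e^{-2t_{k-1}}}{1-e^{-2t_k}} .$$
After rescaling, the first gives the Euler scheme for the variance-exploding diffusion (Song et al., 2021). The second is the posterior variance of Ho et al. (2020).

**Theorem 6.** *Let $0<\rho\le\eta$ and $\alpha>0$. There exists $K=K(\alpha,w)$ with the following property. Suppose that the schedules are admissible with $T\ge\log L$, and that $N_j\le2^{\rho j}/K$ at one scale with $\sigma_j\ge1$. Then $\tilde p(\mathcal C)\ge1-\alpha$ with $\tau_+$, and $\tilde p(\mathcal C)\le\alpha$ with $\tau_-$. Conversely, Theorem 3 holds for $\tau_+$.*

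The proof is in Appendix G. The integrator thus decides which class survives. For $\tau_+$, the threshold $L^{\rho/(1+\rho)}$ is sharp for every exponent $\rho$.

## 5 Discussion

Wavelet normalization makes each Gaussian class well conditioned at every scale. A mixture of classes has another source of instability, because a difference that contracts under renormalization expands during generation. We showed that its exponent determines the number of steps needed at each scale. A fixed error per pixel is compatible with the loss of an entire class.

There are two remedies. When labels are available, one can draw the label first. Otherwise, one can multiply the number of steps by $2^\rho$ each time the resolution is halved, down to the width $L_*$.

Our results concern two Gaussian classes, exact scores and first-order stochastic integrators. The constants are not optimized, and we make no claim about the image size at which the effect appears in trained networks. Nor do we claim that a single-scale sampler does better. It would be interesting to extend the threshold to interacting fields, such as two critical $\varphi^4$ models with different microscopic couplings.

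## References

- B. Achilli, M. Benedetti, G. Biroli, M. Mézard (2026). Theory of speciation transitions in diffusion models with general class structure. arXiv:2602.04404.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard (2024). Dynamical regimes of diffusion models. arXiv:2402.18491.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang (2023). Sampling is as easy as learning the score. ICLR.
- G. Conforti, A. Durmus, M. Gentiloni Silveri (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. SIAM J. Math. Data Sci.
- I. Daubechies (1992). *Ten Lectures on Wavelets*. SIAM.
- A. Dennehy, R. Muthukumar, R. Willett, N. Chandramoorthy (2026). Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485.
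- F. Guth, S. Coste, V. De Bortoli, S. Mallat (2022). Wavelet score-based generative modeling. arXiv:2208.05003.
- F. Guth, E. Lempereur, J. Bruna, S. Mallat (2023). Conditionally strongly log-concave generative models. arXiv:2306.00181.
- J. Ho, A. Jain, P. Abbeel (2020). Denoising diffusion probabilistic models. NeurIPS.
- J. Ho, C. Saharia, W. Chan, D. Fleet, M. Norouzi, T. Salimans (2022). Cascaded diffusion models for high fidelity image generation. JMLR.
- G. Li, C. Cai, Y. Wei (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300.
- T. Marchand, M. Ozawa, G. Biroli, S. Mallat (2022). Wavelet conditional renormalization group. arXiv:2207.04941.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole (2021). Score-based generative modeling through stochastic differential equations. ICLR.
- F. Wegner (1972). Corrections to scaling laws. Phys. Rev. B 5.

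## A Organization of the Supplemental Material

Appendix B describes the conditional laws of the two classes in a wavelet basis. Appendix C gathers estimates on the sampler. Appendices D to G prove Proposition 1 and Theorems 2, 3 and 6.

Inequalities between symmetric matrices are in the sense of quadratic forms, and scalars stand for multiples of the identity. The constants $c,C$ do not depend on $\kappa$ once it is small enough, so $\kappa$ can be chosen after them. Constants $C_\alpha$ may also depend on $\alpha$.

## B Orthogonal Wavelet Transform of the Two Classes

Under $p^i$, the law of $\bar x_j$ given $x_j=x$ is $\mathcal N(A_ix,\Gamma_i)$. Let $\Sigma$ be the covariance of $x_j$ under $p^0$, and set $\|x\|_j=|\Sigma^{-1}x|$. Let
$$\hat\gamma_j=\gamma_1\cdots\gamma_j,\qquad \varepsilon_j=\theta\,\hat\gamma_j^{-2\rho/\eta}.$$
At the extra scale $J+1$, we take $\varepsilon_{J+1}=\varepsilon_J$, $A_i=0$ and $\|x\|_{J+1}=0$. We omit the index $j$ when possible.

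**Lemma 7.** *We have $\hat\gamma_j^2\asymp2^{\eta j}$. Hence $\varepsilon_j\asymp2^{-\rho j}$, $\sigma_j\asymp\varepsilon_j^2m_j$ and $B_j\asymp\beta_j\varepsilon_jm_j$. Moreover:*

*(a) $c\le\Gamma_i\le C$ and $c\varepsilon\le\Gamma_1-\Gamma_0\le C\varepsilon$. For $j\le J$, $\operatorname{Tr}\Gamma_0\le m$.*

*(b) $|A_ix|\le C\|x\|$ and $|(A_1-A_0)x|\le C\varepsilon\|x\|$.*

*(c) For $j\le J$, $\gamma_j\|x_{j-1}\|_{j-1}\le\|x_j\|_j+C|\bar x_j-A_0x_j|$.*

*(d) If $\rho=\eta$ and $j\le J$, then $\varepsilon\le\Gamma_1-\Gamma_0\le6.1\,\varepsilon$ and $A_0-A_1=\varepsilon A_1\Sigma^{-1}$. The convolution $M=A_1^\top A_1\Sigma^{-1}$ satisfies $0\le M\le C$. For $j<J$, $\operatorname{Tr}(\bar GM\bar G^\top)\ge cm-C$.*

*Proof.* **Aliasing.** With $q\ge\eta$ vanishing moments, the normalized squared modulus of the low-pass filter is (Daubechies, 1992)
$$h(\omega)=c_q\int_0^{\cos^2(\omega/2)}\big(u(1-u)\big)^{q-1}\,du,\qquad h(0)=1 .$$
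As a function of $\cos^2(\omega/2)$, it is concave on $[1/2,1]$ and fixes both endpoints. Hence $h(\omega)\ge\cos^2(\omega/2)$ for $|\omega|\le\pi/2$. Also $1-h(\omega)\le C|\omega|^{2q}$. Let $\chi(\omega)=h(\omega_1)h(\omega_2)$.

Under $p^0$, the spectrum $P_j(\omega)$ of $G^jx_0$ is a convex combination of the values of $P$ at the aliases $2^{-j}(\omega+2\pi k)$. For $\omega\in[-\pi,\pi]^2$, the alias $k=0$ has the largest value, by monotonicity. Its weight is
$$\prod_{l=1}^j\chi(2^{-l}\omega)\ge\prod_{a=1,2}\Big(\frac{\sin(\omega_a/2)}{\omega_a/2}\Big)^2\ge(2/\pi)^4>1/6.1 .$$
Therefore
$$P(2^{-j}\omega)/6.1\le P_j(\omega)\le P(2^{-j}\omega). \tag{6}$$
The same bounds hold for the monotone spectrum $\theta P^{1-\rho/\eta}$, which is at most $CP$.

**Reduction to $4\times4$ matrices.** A frequency $\omega$ of $x_j$ comes from four frequencies of $x_{j-1}$. These are $\omega^0=\omega/2$ and its translates $\omega^1,\omega^2,\omega^3$ by $(\pi,0),(0,\pi),(\pi,\pi)$. On them, $(G,\bar G)$ acts as a unitary matrix whose first row $\mathsf g^*$ satisfies $|\mathsf g_a|^2=\chi(\omega^a)$. The column of $\bar G$ with index $a=0$ has norm $(1-\chi(\omega/2))^{1/2}\le C|\omega|^\eta$.

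By (6), $P_{j-1}(\omega^a)\asymp2^{\eta j}$ for $a\ge1$, and $P_{j-1}(\omega^0)\asymp2^{\eta j}/((2^j\xi)^\eta+|\omega|^\eta)$. At every frequency, the unnormalized wavelet coefficients of either class thus have total variance of order $2^{\eta j}$. This gives $\hat\gamma_j^2\asymp2^{\eta j}$.

Let $\lambda$ be the diagonal matrix with entries $\lambda_a=P_{j-1}(\omega^a)/\hat\gamma_j^2$. Let $\lambda+\lambda'$ be its analogue for class 1. We have
$$\lambda_a\asymp1\ \ (a\ge1),\qquad \Sigma=\mathsf g^*\lambda\mathsf g\asymp\lambda_0\ge c,\qquad c\varepsilon\le\lambda'\le C\varepsilon\lambda .$$
The column $a=0$ of $\bar G$ has norm at most $C/\lambda_0$.

(a) The matrix $\Gamma_0$ is a Schur complement of $\lambda$, so $c\le\Gamma_0\le\bar G\lambda\bar G^*\le C$. Schur complements are monotone, homogeneous and superadditive, which gives $\Gamma_0+c\varepsilon\le\Gamma_1\le(1+C\varepsilon)\Gamma_0$. The case $j=J+1$ follows directly from (6). Finally, $\operatorname{Tr}\Gamma_0\le\mathbb E_{p^0}|\bar x_j|^2\le\mathbb E_p|\bar x_j|^2=m$.

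(b) We have $A_0=\bar G\lambda\mathsf g/\Sigma$, and its numerator is bounded. Moreover,
$$A_1-A_0=\frac{\bar G\lambda'\mathsf g-A_0\,\mathsf g^*\lambda'\mathsf g}{\Sigma+\mathsf g^*\lambda'\mathsf g},$$
and this numerator is $O(\varepsilon)$.

(c) Let $r=\bar x_j-A_0x_j$. Applying the class 0 precision matrix of $(x_j,\bar x_j)$ to this pair gives
$$(\Sigma^{-1}x_j-A_0^\top\Gamma_0^{-1}r,\ \Gamma_0^{-1}r).$$
The norm of this vector is $\gamma_j\|x_{j-1}\|_{j-1}$, and $A_0,\Gamma_0^{-1}$ are bounded.

(d) Here $\lambda'=\varepsilon$, so
$$A_1=\frac{\Sigma}{\Sigma+\varepsilon}A_0,\qquad \Gamma_1-\Gamma_0=\varepsilon+\frac{\varepsilon\Sigma}{\Sigma+\varepsilon}A_0A_0^* .$$
By (6) and monotonicity, $\max_a\lambda_a\le P(2^{-j}\omega)/\hat\gamma_j^2\le6.1\,\Sigma$. Unitarity then gives $1+|A_0|^2=|\lambda\mathsf g|^2/\Sigma^2\le6.1$. This proves every claim except the trace bound.

For that bound, $\Sigma^2|A_0|^2$ is the variance of $\lambda_a$ under the weights $|\mathsf g_a|^2$. It is therefore at least $|\mathsf g_0\mathsf g_1|^2(\lambda_0-\lambda_1)^2$. Choose a small constant $r_0$ such that $\lambda_0\ge2\lambda_1$ whenever $2^j\xi\le r_0$ and $\omega\in[r_0,2r_0]^2$. If $2^j\xi\le r_0$, this square contains at least $cm$ frequencies, and on it $M(\omega)\ge c$ and $1-\chi(\omega)\ge c$. Hence
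$$\operatorname{Tr}(\bar GM\bar G^\top)=\sum_\omega(1-\chi(\omega))M(\omega)\ge cm .$$
If $2^j\xi>r_0$, then $m\le C$ and there is nothing to prove. ∎

## C Technical Lemmas

### C.1 Posterior Log-Odds

Fix a scale, and write $x=\tilde x_j$. Let $\ell^{(j)}$ be the posterior log-odds of class 1 under $p$ given $x_j=x$. At the top of the cascade, $\ell^{(J+1)}=\ell_*:=\log(w/(1-w))$. The output belongs to $\mathcal C$ exactly when $\ell^{(0)}>\ell_*$.

Set $\mu_i=A_ix$ and $V_i(t)=1+e^{-2t}(\Gamma_i-1)$. The score of class $i$ is $s_i(t,y)=-V_i^{-1}(y-e^{-t}\mu_i)$. The log-odds given $x$ and the noisy coefficients $y$ are
$$\ell(t,y)=\ell^{(j)}+\log\frac{\mathcal N(y;e^{-t}\mu_1,V_1)}{\mathcal N(y;e^{-t}\mu_0,V_0)}=\ell^{(j)}+\tfrac12y^\top Hy+\langle h_1,y\rangle+h_0,$$
where $H=V_0^{-1}-V_1^{-1}$. In particular, $\ell(0,y_0)=\ell^{(j-1)}$. With $g=\nabla_y\ell=s_1-s_0$ and $S(u)=1/(1+e^{-u})$, the exact score is
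$$s=s_0+S(\ell)\,g .$$
Lemma 7 gives $H\ge c\varepsilon e^{-2t}$ and
$$\|H\|\le C\varepsilon e^{-2t},\qquad|h_1|\le C\varepsilon e^{-t}\|x\|,\qquad|h_0|\le C\varepsilon e^{-2t}(m+\|x\|^2). \tag{7}$$
The first two time derivatives of $H,h_1,h_0$ obey the same bounds.

### C.2 Comparison with a Linear Chain

Consider (1) with the score $s_0+\pi_kg$, where $\pi_k\in[0,1]$ is any function of the past. The actual sampler has $\pi_k=S(\ell(t_k,y_k))$.

Fix a reference class $i$, and let $\hat y_k$ be the chain with the same $x$, the same Gaussian inputs and $\pi_k\equiv i$. Write $V_k=V_i(t_k)$ and $\Lambda_k=1+\delta_k-2\delta_kV_k^{-1}$. Then $\hat y_k=u_k+e^{-t_k}\mu_i-b_k$, where $u_N=y_N$, $b_N=e^{-T}\mu_i$ and
$$u_{k-1}=\Lambda_ku_k+\sqrt{2\delta_k}\,z_k,\qquad b_{k-1}=\Lambda_kb_k+(e^{\delta_k}-1-\delta_k)e^{-t_k}\mu_i .$$
The Gaussian sequence $(u_k)$ is independent of $x$. Let $W_k$ be the covariance of $u_k$, and define
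$$f(v)=\frac{4-2v-v^2}{v^3},\qquad \beta^{(k)}=e^{-2T}+\sum_{l>k}\delta_l^2e^{-2t_l}.$$

**Lemma 8.** *For an admissible schedule, $W_k=V_k+e^{2t_k}V_k^2\nu_k$ and $b_k=e^{t_k}V_k\psi_k\mu_i$, where $\nu_k,\psi_k$ are functions of $\Gamma_i$ satisfying*
$$\Big\|\nu_k-\sum_{l>k}\delta_l^2e^{-2t_l}f(V_l)\Big\|\le C\sqrt\kappa\,\beta^{(k)},\qquad ce^{-2T}\le\psi_k\le C\beta^{(k)} .$$
*In particular, $c\le W_k\le C$, $|b_k|\le Ce^{-t_k}\|x\|$ and $|b_0|\le C\kappa\|x\|$.*

*Proof.* All matrices commute, so we argue on one eigenvalue. Since $V_{k-1}=1+e^{2\delta_k}(V_k-1)$, a Taylor expansion gives
$$r_k:=e^{\delta_k}\Lambda_kV_k/V_{k-1}=1+O(\delta_k^2),\qquad \Lambda_k^2V_k+2\delta_k-V_{k-1}=\delta_k^2V_k^2f(V_k)+O(\delta_k^3).$$
The recursions for $W_k$ and $b_k$ become
$$\nu_{k-1}=r_k^2\nu_k+\delta_k^2e^{-2t_k}\big(f(V_k)+O(\delta_k)\big),\qquad \psi_{k-1}=r_k\psi_k+\frac{(e^{\delta_k}-1-\delta_k)e^{-t_k-t_{k-1}}}{V_{k-1}} .$$
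They start from $\nu_N=O(e^{-4T})$ and $\psi_N=e^{-2T}/V_N$. By admissibility, every product of the $r_k$ is $1+O(\kappa)$, and $\delta_k\le\sqrt\kappa$. This gives the two estimates. The last claims follow because $\beta^{(k)}\le2e^{-2t_k}$ and $\beta^{(0)}\le\kappa$. ∎

Define
$$U_j=\max_ke^{-t_k/4}|u_k|,\qquad Y_j=\sqrt{m_j}+U_j+\|\tilde x_j\|_j,\qquad \zeta_k=\max_{l>k}|\pi_l-i|,$$
with $\zeta_N=0$. We write $\zeta^{(j)}$ for the value of $\zeta_0$ at scale $j$.

**Lemma 9.** *For admissible schedules, $|g(t_k,\hat y_k)|+|g(t_k,y_k)|\le C\varepsilon e^{-t_k}Y$, and*
$$|y_k-\hat y_k|\le C\varepsilon Y\zeta_k,\qquad|\ell(t_k,y_k)-\ell(t_k,\hat y_k)|\le C\varepsilon^2Y^2\zeta_k . \tag{8}$$
*Moreover $\mathbb EY_j^2\le Cm_j$. With probability at least $1-\alpha$, we have $Y_j^2\le C_\alpha m_j$ for all $j$.*

*Proof.* Lemma 8 gives $|\hat y_k|\le Ce^{t_k/4}Y$, so (7) bounds $g(t_k,\hat y_k)$. The difference $e_k=y_k-\hat y_k$ satisfies
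$$e_{k-1}=\big(\Lambda_k+2\delta_k(\pi_k-i)H\big)e_k+2\delta_k(\pi_k-i)\,g(t_k,\hat y_k).$$
The matrix acting on $e_k$ is a convex combination of the matrices $\Lambda_k$ of the two classes. Its norm is thus at most $1+C\delta_ke^{-2t_k}$, and the product of these bounds is at most $C$. This proves the bound on $e_k$. The other pathwise bounds follow because $\ell$ is quadratic with Hessian $H$.

Each increment of $e^{-t_k/4}u_k$ has a predictable part with $L^2$ norm at most $C\delta_ke^{-t_k/4}\sqrt m$. Its martingale part has second moment at most $C\delta_ke^{-t_k/2}m$. The triangle inequality and Doob's inequality give $\mathbb EU_j^2\le Cm_j$.

Since $W_k\le C$, the variable $U_j$ is a $C$-Lipschitz function of the Gaussian inputs. Hence $\mathbb P(U_j>a\sqrt{m_j})\le e^{-ca^2m_j}$ for large $a$. The sum of these probabilities over $j$ tends to zero as $a\to\infty$, uniformly in $L$.

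Finally, $y_0-A_0x=u_0-b_0+e_0+\mu_i-\mu_0$. Lemma 7(c) gives
$$\gamma_j\|\tilde x_{j-1}\|_{j-1}\le(1+C\kappa+C\varepsilon_j)\|\tilde x_j\|_j+C(\sqrt{m_j}+U_j),$$
and we start from $\|\tilde x_J\|_J\le CY_{J+1}$. Products of consecutive $\gamma_j$ are bounded below, and $\sum_j\varepsilon_j\le C$. For small $\kappa$, it follows that
$$Y_j\le C\sum_{l\ge j}(3/2)^{l-j}(\sqrt{m_l}+U_l).$$
We conclude because $\sqrt{m_l}\le C2^{j-l}\sqrt{m_j}$. ∎

### C.3 A Stopped Pinsker Inequality

**Lemma 10.** *Let $\mathbf P,\mathbf Q$ be the laws of two finite random sequences. Let $\mathcal D_n$ be the KL divergence of the $n$-th transition of $\mathbf P$ from that of $\mathbf Q$, given the past. Let $\tau$ be a random index such that $\{\tau\le n\}$ is determined before transition $n$. Then*
$$\|\mathbf P-\mathbf Q\|_{\rm TV}\le\mathbf P(\tau<\infty)+\Big(\mathbb E_{\mathbf P}\sum_{n<\tau}\mathcal D_n\Big)^{1/2}.$$

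*Proof.* Consider the law that follows $\mathbf P$ before $\tau$ and $\mathbf Q$ afterwards. It is within $\mathbf P(\tau<\infty)$ of $\mathbf P$. By the chain rule, its divergence from $\mathbf Q$ is the expectation above. Apply Pinsker's inequality. ∎

## D Proof of Proposition 1

We use the Girsanov bound of Chen et al. (2023), with a telescoping argument as in Benton et al. (2024) and Conforti et al. (2025).

At one scale, let $y_t$ be the forward diffusion started from the true coefficients. Write $s_t=s(t,y_t)$ and $\mathcal I_t=\mathbb E|s_t|^2$. Convexity of the Fisher information in the class label gives $\mathcal I_t\le Cm$. Convexity of the KL divergence bounds the expected initialization error by $Ce^{-2T}m$.

For $t<t'$, we have $s_{t'}=e^{t'-t}\,\mathbb E[s_t\mid y_{t'},x_j]$. For $t\in[t_{k-1},t_k]$, this implies $\mathcal I_t\le e^{2\delta}\mathcal I_{t_{k-1}}$ and
$$\mathbb E|s_t-s_{t_k}|^2=\mathcal I_t+(1-2e^{t-t_k})\mathcal I_{t_k}\le\mathcal I_{t_{k-1}}-\mathcal I_{t_k}+C\delta m .$$
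Also $\mathbb E|y_t-y_{t_k}|^2\le C\delta m$. The discretization error is therefore at most
$$\frac14\sum_k\int_{t_{k-1}}^{t_k}\mathbb E\big|y_t+2s_t-y_{t_k}-2s_{t_k}\big|^2dt\le C\delta Tm .$$
The chain rule over scales and $\sum_jm_j=d$ complete the proof. ∎

## E Proof of Theorem 2

In this appendix, $\rho=\eta$ and the reference class is $i=1$.

### E.1 The Sign of the Bias

Let $I_k=\ell(t_k,\hat y_k)-\ell^{(j)}$ be the change of the log-odds along the linear chain.

**Lemma 11.** *There are random variables $Z_j\ge0$ with $\mathbb EZ_j\le C\sqrt{\sigma_j}$ such that, at scale $j$ and for all $k$,*
$$I_k\ge c(\sigma_j+B_j)\mathbf 1_{k=0}-C\kappa\sigma_j-Z_j-C\varepsilon_{j+1}^2Y_{j+1}^2\zeta^{(j+1)} .$$
*The last term is absent for $j\ge J$.*

*Proof.* **Fluctuations.** Let $H_k=H(t_k)$ and $v_k=g(t_k,e^{-t_k}\mu_1-b_k)$. Then
$$X_k:=I_k-\mathbb E[I_k|x]=\tfrac12\big(u_k^\top H_ku_k-\operatorname{Tr}H_kW_k\big)+\langle v_k,u_k\rangle .$$
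By (7) and Lemma 8, $|v_k|\le C\varepsilon e^{-t_k}\|x\|$, and
$$\|\Lambda_kH_{k-1}\Lambda_k-H_k\|\le C\delta_k\varepsilon e^{-2t_k},\qquad|\Lambda_kv_{k-1}-v_k|\le C\delta_k\varepsilon e^{-t_k}\|x\| .$$
The predictable part of $X_{k-1}-X_k$ is a centered quadratic polynomial in $u_k$ with these coefficients. Its $L^2$ norm is thus at most $C\delta_k\varepsilon e^{-t_k}\sqrt m$. The martingale part has variance at most $C\delta_k\varepsilon^2e^{-2t_k}m$, and $\mathbb EX_N^2\le C\varepsilon^2m$. Doob's inequality gives $\mathbb E\max_k|X_k|\le C\sqrt{\sigma_j}$. We include this maximum in $Z_j$.

**The conditional mean.** Writing $|a|_A^2=a^\top Aa$ and $t=t_k$, we have
$$\mathbb E[I_k|x]=\mathrm{KL}\big(\mathcal N(0,V_1(t))\,\|\,\mathcal N(0,V_0(t))\big)+\tfrac12\operatorname{Tr}H_k\big(W_k-V_1(t)\big)+\Phi_k, \tag{9}$$
where
$$\Phi_k=\tfrac12\big|b_k+e^{-t}(\mu_0-\mu_1)\big|^2_{V_0(t)^{-1}}-\tfrac12|b_k|^2_{V_1(t)^{-1}} .$$
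The KL term is nonnegative. At $k=0$, it is at least $c\sigma_j$ by Lemma 7(a).

**The term $\Phi_k$.** Since $V_0(t)^{-1}\ge V_1(t)^{-1}$, Lemmas 7(d) and 8 give
$$\Phi_k\ge\langle\psi_k\mu_1,\mu_0-\mu_1\rangle=\varepsilon\,x^\top A_1^\top\psi_kA_1\Sigma^{-1}x\ge c\varepsilon e^{-2T}x^\top Mx\ge0 .$$
Here we used that $A_1^\top\psi_kA_1$ and $\Sigma^{-1}$ are both scalar convolutions.

Suppose that $j<J$. Let $\hat x$ be obtained from $x$ by replacing $y_0$ with $\hat y_0$ at scale $j+1$, and let $F=|M^{1/2}\hat x|$. Given $\tilde x_{j+1}$, the vector $\hat x$ is Gaussian. Lemmas 7(d) and 8 show that $F$ has conditional second moment at least $cm-C$. By the Gaussian Poincaré inequality, its conditional variance is at most $C$.

Its conditional mean $\bar F$ therefore satisfies $\bar F^2\ge cm-C$. Using $F^2\ge\bar F^2/2-(F-\bar F)^2$ and $x^\top Mx\ge F^2/2-C|x-\hat x|^2$, we obtain from (8)
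$$\Phi_k\ge c\varepsilon me^{-2T}-C\varepsilon\big(1+(F-\bar F)^2\big)-C\varepsilon_{j+1}^2Y_{j+1}^2\zeta^{(j+1)} . \tag{10}$$
The middle term has expectation $O(\varepsilon)$, and we include it in $Z_j$.

**The trace term.** Let $E=\Gamma_1-\Gamma_0$ and $D=E+e^{-2t}EV_0(t)^{-1}E$. Then $H_k=e^{-2t}V_1(t)^{-1}DV_1(t)^{-1}$, so the trace in (9) equals $\operatorname{Tr}(D\nu_k)$.

We claim that
$$af(v)\ge\tfrac13-7(v-1)\qquad\text{for all }a\in[1,7]\text{ and }v>0 . \tag{11}$$
This follows from the identities
$$f(v)-1+7(v-1)=\frac{(v-1)^2(7v^2+6v+4)}{v^3},$$
$$f(v)+\frac{20}{27}(v-1)=\frac{(2v-3)^2(5v^2+10v+12)}{27v^3}.$$
If $f(v)\ge0$, the first identity suffices. If $f(v)<0$, then $v>6/5$, and the second gives $af(v)\ge7f(v)\ge-7(v-1)+49/135$.

Suppose that $j<J$ and $\varepsilon\le\varepsilon_*$, a small constant. Lemma 7(d) gives $\varepsilon\le D\le7\varepsilon$. The normalization $\operatorname{Tr}\Gamma_0\le m$ gives $\operatorname{Tr}(V_1(t_l)-1)\le6.1\,\varepsilon m$. Apply (11) in an eigenbasis of $\Gamma_1$, with $a$ equal to the diagonal entries of $D/\varepsilon$. For every $l$,
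$$\operatorname{Tr}\big(Df(V_1(t_l))\big)\ge\varepsilon m\big(\tfrac13-43\,\varepsilon\big)\ge\varepsilon m/4 .$$
Lemma 8 then yields
$$\operatorname{Tr}(D\nu_k)\ge\tfrac14\varepsilon m\big(\beta^{(k)}-e^{-2T}\big)-C\sqrt\kappa\,\varepsilon m\beta^{(k)} .$$
Combine this with (10). For small $\kappa$, the last two terms of (9) sum to at least $c\varepsilon m\beta^{(k)}$, up to the error terms of (10). Since $\beta^{(0)}=\beta_j$, the lemma follows in this case.

In the remaining cases, we only use $\Phi_k\ge0$ and $|\operatorname{Tr}(D\nu_k)|\le C\kappa\varepsilon m$. If $\varepsilon>\varepsilon_*$, this trace is at most $C\kappa\sigma_j$ and $B_j\le C\sigma_j$, so the KL term suffices. If $j\ge J$, then $m\le3$. The trace and $B_j$ are then $O(\sqrt{\sigma_j})$, and we include them in $Z_j$. ∎

### E.2 Propagation Across Scales

By Markov's inequality,
$$\mathbb P\big(Z_j>a(\sigma_j^{1/4}+\sigma_j^{3/4})\big)\le(C/a)\min(\sigma_j^{1/4},\sigma_j^{-1/4}).$$
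These probabilities sum to at most $C/a$, since $\sigma_j$ is geometric. With Lemma 9, we obtain an event of probability at least $1-\alpha/2$ on which, for all $j$,
$$Y_j^2\le C_\alpha m_j,\qquad\sum_{l\ge j}Z_l\le C_\alpha(1+\sigma_j^{3/4}).$$

We work on this event. Sum Lemma 11 and (8) over the current scale $j<j_0$ and all coarser scales. For small $\kappa$, the gain $c\sum_{l>j}\sigma_l$ absorbs $C\kappa\sum_{l\ge j}\sigma_l$. It also absorbs $C_\alpha\sigma_j^{3/4}$, up to an additive constant. Hence, for a constant $c_1$ independent of $\alpha$,
$$\ell(t_k,y_k)-\ell_*\ge2c_1(\sigma_j+B_{j_0})-C_\alpha\Big(1+\sigma_j\zeta_k+\sum_{l>j}\sigma_l\zeta^{(l)}\Big). \tag{12}$$
The same inequality holds for $j=j_0$ and $k=0$. Its right side involves only the weights $\pi$ of earlier steps.

We prove by induction, in chronological order, that at all these steps
$$\min\big(\ell(t_k,y_k),\ \ell(t_k,y_k)-\ell_*\big)\ge c_1(\sigma_j+B_{j_0}). \tag{13}$$
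Assume that it holds at all earlier ones. Since $1-S(u)\le e^{-u}$, the scales $l<j_0$ contribute at most $\sum_l\sigma_le^{-c_1\sigma_l}\le C$ to the parenthesis in (12). The scales $l\ge j_0$ contribute at most $C\sigma_{j_0}$. Finally, $\ell_*\ge\log w$. Condition (2), with $K$ large, now gives (13).

At the end of scale 1, (13) gives $\ell^{(0)}>\ell_*$. Thus $\tilde p(\mathcal C)\ge1-\alpha/2$.

For the second claim, apply Lemma 10 to the actual sampler and the sampler with $\pi\equiv1$. Let $\tau$ be the first step of a scale $j<j_0$ at which (13) fails. The divergence of one transition is $\delta_k(1-\pi_k)^2|g(t_k,y_k)|^2$. By Lemma 9, its expected sum before $\tau$ is at most
$$C\sum_{j\ge j_0}\sigma_j+C\sum_{j<j_0}\sigma_je^{-2c_1(\sigma_j+B_{j_0})}\le C\sigma_{j_0}+Ce^{-2c_1B_{j_0}} .$$
Since $B_{j_0}\ge K\log2$, the claim follows for large $K$. ∎

## F Proof of Theorem 3

Here $C_\alpha$ may also depend on $w$. We prove the theorem with a fixed multiple of $\alpha$ in place of $\alpha$, which is enough.

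Let $\mathbf P$ be the law of the whole trajectory of the sampler, and let $\mathbf P^i$ be its law when $\pi\equiv i$. We compare $\mathbf P$ with $\mathbf P'=(1-w)\mathbf P^0+w\mathbf P^1$.

Number the steps of all scales chronologically by $n$. Let $\ell_n$ and $g_n$ be the values of $\ell$ and $g$ before step $n$, with a final index for the output. Set
$$\Delta_n=2\delta_n|g_n|^2,\qquad Q_n=\sum_{n'<n}\Delta_{n'} .$$
Let $\hat\ell_n$ be the log-odds of the label under $\mathbf P'$, given the whole trajectory before step $n$. They start at $\ell_*$. Computing the ratio of the two Gaussian transition densities shows that, under $\mathbf P^i$,
$$\hat\ell_{n+1}-\hat\ell_n=\sqrt{2\delta_n}\,\langle g_n,z_n\rangle+(i-\tfrac12)\Delta_n . \tag{14}$$

**Divergence of one transition.** The transitions of $\mathbf P'$ and $\mathbf P$ differ only along $g_n$. In this direction, after an affine change of variable, they are
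$$(1-\hat\pi)\,\mathcal N(0,1)+\hat\pi\,\mathcal N(\sqrt{\Delta_n},1)\qquad\text{and}\qquad\mathcal N(\pi\sqrt{\Delta_n},1),$$
where $\hat\pi=S(\hat\ell_n)$ and $\pi=S(\ell_n)$.

Let $X,X'$ be independent copies of the random mean of this mixture, after centering. Then $\mathbb EX^2=S'(\hat\ell_n)\Delta_n$. By convexity, the divergence of the mixture from the unit Gaussian with the same mean is at most $\mathbb EX^2/2$. When $\Delta_n\le1$, it is also at most the $\chi^2$ divergence $\mathbb Ee^{XX'}-1\le(\mathbb EX^2)^2$. Adding the effect of the difference of means, we get in all cases
$$\mathcal D_n\le S'(\hat\ell_n)\Delta_n^2+\tfrac12\Delta_n\big(S(\hat\ell_n)-S(\ell_n)\big)^2 . \tag{15}$$
We now work under $\mathbf P^i$, where $y_k=\hat y_k$.

**Growth of the evidence.** Let $\mathcal M_n$ be the martingale part of $(2i-1)\hat\ell_n$. By (14), $\exp(-\mathcal M_n/2-Q_n/8)$ is a positive martingale. The maximal inequality shows that, with probability at least $1-\alpha$,
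$$(2i-1)\hat\ell_n\ge Q_n/4-C_\alpha\quad\text{for all }n . \tag{16}$$

Let $\Theta_j$ be the sum of the $\Delta_n$ over scale $j$. Given $x$, the variable $\sqrt{\Theta_j}$ is a $C\varepsilon$-Lipschitz function of the Gaussian inputs. Its second moment is at least $\sum_k2\delta_k\operatorname{Tr}(H_kW_kH_k)\ge c\varepsilon^2m$. Gaussian concentration gives $\Theta_j\ge c\sigma_j$, except with probability $Ce^{-cm_j}$.

Take a union bound over the scales with $m_j\ge C_\alpha$. The other scales have $\sigma_j\le C_\alpha$. Since $\sigma_{j+1}\asymp\sigma_j$, we obtain with probability at least $1-\alpha$
$$Q_n\ge c\sigma_j-C_\alpha\quad\text{for every step }n\text{ of every scale }j . \tag{17}$$

**Comparison of the two log-odds.** Subtracting the Fokker–Planck equations for the log-densities of the two classes gives $\partial_t\ell=\langle y+s_0+s_1,g\rangle+\operatorname{Tr}H$. Equivalently,
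$$-\partial_t\ell+\langle y+2s_i,g\rangle+\operatorname{Tr}H=(2i-1)|g|^2 .$$
Expand the quadratic function $\ell$ over one step of (1), from $t$ to $t'=t-\delta$. By this identity, its increment equals (14) plus two remainders.

The first remainder is predictable. By (7) and the bounds on time derivatives, its size is at most
$$C\delta^2\varepsilon e^{-t}(m+|y|^2+\|x\|^2)\le C\delta^2e^{-t/2}\varepsilon Y^2 .$$
The second is the martingale increment
$$\sqrt{2\delta}\,\big\langle g(t',y+\delta(y+2s_i))-g(t,y),\,z\big\rangle+\delta\big(z^\top H(t')z-\operatorname{Tr}H(t')\big).$$
Its second moment is at most $C\delta^2e^{-t/2}\varepsilon^2m$. In addition, drawing $y_N$ leaves $\hat\ell$ unchanged and changes $\ell$ by at most $Ce^{-T/2}\varepsilon Y^2$.

Apply Lemma 9 and Doob's inequality, and take a union bound as in Appendix E.2. With probability at least $1-2\alpha$, all partial sums of remainders within each scale $j$ are bounded by
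$$C_\alpha\Big(\beta'_j2^{\rho j}\sigma_j+\sqrt{\beta'_j}\,\big(\sigma_j^{1/4}+\sigma_j^{3/4}\big)\Big).$$
On the same event, $\Delta_n\le C_\alpha\sqrt{\beta_j'}\,\sigma_j$ at scale $j$.

Since $2^{\rho j}/L_*=\sigma_j^{-\rho/(2+2\rho)}$, condition (4) gives $\beta'_j2^{\rho j}\sigma_j\le(\sigma_j+\sqrt{\sigma_j})/K$ and $\beta_j'\le1/K$. Sum over the scales already visited and use (17). For all $n$,
$$|\ell_n-\hat\ell_n|+\Delta_n\le a(1+Q_n),\qquad a=C_\alpha K^{-1/2}. \tag{18}$$

**Conclusion.** Take $K$ large enough that $a\le1/8$. By (16) and (18), every $u$ between $\ell_n$ and $\hat\ell_n$ satisfies $(2i-1)u\ge Q_n/8-C_\alpha$. Since $S'(u)\le e^{-|u|}$, (15) gives
$$\sum_n\mathcal D_n\le C_\alpha a\sum_n\Delta_n(1+Q_n)^2e^{-Q_n/8}\le C_\alpha a\sum_n\frac{\Delta_n}{(1+Q_n)(1+Q_{n+1})}\le C_\alpha a .$$
The second inequality uses $1+Q_{n+1}\le2(1+Q_n)$, and the last sum telescopes.

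This bound holds with probability at least $1-4\alpha$ under each $\mathbf P^i$, hence under $\mathbf P'$. Apply Lemma 10, stopping at the first step at which the running sum would exceed it. We obtain
$$\|\mathbf P'-\mathbf P\|_{\rm TV}\le4\alpha+\sqrt{C_\alpha a},$$
which is at most $5\alpha$ for large $K$. The same bound holds for the output laws.

On the same event, $(2i-1)\ell^{(0)}\ge c\sigma_1-C_\alpha>|\ell_*|$ when $L$ is large. The output then belongs to $\mathcal C$ exactly when $i=1$, which proves the last claim. ∎

## G Proof of Theorem 6

Take the reference class $i=1$ for $\tau_+$, and $i=0$ for $\tau_-$. With the notation of Appendix C.2, the update (5) has
$$\Lambda_k=e^{\delta_k}-2\sinh(\delta_k)V_k^{-1}=e^{-\delta_k}V_{k-1}V_k^{-1},\qquad b_{k-1}=\Lambda_kb_k .$$
In the proof of Lemma 8, we now have $r_k=1$ and $\psi_k=\psi_N=O(e^{-2T})$. The variance error of one step is
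$$\Lambda_k^2V_k+\tau_k^2-V_{k-1}=\begin{cases}4\sinh^2(\delta_k)\,V_k^{-1}&\text{for }\tau_+,\\[2pt]4\sinh^2(\delta_k)\big(V_k^{-1}-(1-e^{-2t_k})^{-1}\big)&\text{for }\tau_- .\end{cases}$$
The first is positive and of order $\delta_k^2$. The second is at most $-c\delta_k^2e^{-2t_k}$, because $V_k\ge1-e^{-2t_k}+ce^{-2t_k}$. Consequently, $(2i-1)(\nu_k-\nu_N)\ge0$ for all $k$, and
$$(2i-1)(\nu_0-\nu_N)\ge c\sum_k\delta_k^2e^{-4t_k}\ge c/N .$$

Lemma 9 and the fluctuation estimate of Lemma 11 rely only on the bounds on $|b_k|$ and on
$$W_k\le C,\qquad\|\Lambda_k\|\le1+C\delta_ke^{-2t_k},\qquad\|\Lambda_k-1\|+\tau_k^2\le C\delta_k,$$
with a score coefficient of order $\delta_k$. All of these still hold.

Expand $(2i-1)\mathbb E[I_k|x]$ as in (9), exchanging the classes if $i=0$. The terms containing $b_k$ or $\nu_N$ are $O\big(\varepsilon e^{-2T}(m+\|x\|^2)\big)$. The remaining term in $\mu_0-\mu_1$ is a square. Using $H\ge c\varepsilon e^{-2t}$, we get
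$$(2i-1)\,\mathbb E[I_k|x]\ge c\big(\sigma_j+\varepsilon m/N_j\big)\mathbf 1_{k=0}-C\varepsilon e^{-2T}(m+\|x\|^2).$$
Since $T\ge\log L$, the last term has expectation $O(\varepsilon)$ and can be included in $Z_j$.

Lemma 11 therefore holds for $(2i-1)I_k$, with $B_j$ replaced by $2^{\rho j}\sigma_j/N_j$. By hypothesis, this quantity is at least $K\sigma_j\ge K$ at one scale. The induction of Appendix E.2, applied to $(2i-1)\ell$, proves both collapse statements.

For the converse with $\tau_+$, we also have $W_k\ge c$. The three coefficients $e^\delta$, $2\sinh\delta$ and $\tau_+^2$ differ from $1+\delta$, $2\delta$ and $2\delta$ by $O(\delta^2)$. In Appendix F, replace $\sqrt{2\delta_n}$ by $2\sinh(\delta_n)/\tau_{n,+}$ in (14) and in the definition of $\Delta_n$.

These changes add a term of size $O(\delta^2e^{-t/2}\varepsilon Y^2)$ to the predictable remainder. They leave the bound on the second moment of the martingale remainder unchanged. The rest of Appendix F applies as written. ∎
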